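# Speed versus linear stability in boundary adaptation rules for r-th power law quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boundary Adaptation Rule $BAR_r$ learns an $N$-point scalar quantizer on-line. Its fast version $FBAR_r$ gains a factor $N$ in speed by moving all boundary points at every input. We ask whether such a gain is possible without loss of stability, for $r>0$ and continuous positive densities on a bounded range. Consider any rule that spreads its update through a fixed, normalized, order-preserving connection template. If it relaxes on the uniform density in time less than $cN^2$, with $N\ge 20$ and $c$ an absolute constant, then it is linearly unstable for some polynomial density. Up to a constant, $BAR_r$ is thus the fastest such rule that is stable for every density. For $FBAR_r$ we find the exact thresholds. It is linearly stable for every density if and only if $N\le4$. It is linearly stable for all large $N$ if the fine quadratic variation of the log-density is below $4\pi(r+1)^2/r$, and this constant cannot be increased. Hölder continuity of any order above $1/2$ suffices for this, and order $1/2$ does not.

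**Key words:** unsupervised competitive learning, adaptive scalar quantization, high resolution quantization, equidistortion, connection templates, linear stability, quadratic variation.

## 1 Introduction

At high resolution, the intervals of an optimal scalar quantizer contribute equally to the distortion (Panter and Dite, 1951). Martinez and Van Hulle (1995) turned this principle into two learning rules. In $BAR_r$, an input moves only the two ends of the interval in which it falls. In $FBAR_r$, it moves every boundary point, with weights given by an asymmetrical connection template. They proved that the average of $BAR_r$ converges. For $FBAR_r$ they proved that a limit, if there is one, is the right one. They found it about $N$ times faster in simulations, and recommended it whenever only the final quantizer matters. For $r=0$, the case of Van Hulle and Martinez (1993), it splits into independent quantile estimators. For $r>0$ the boundary points interact, and we know of no analysis of its stability.

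The closest earlier results concern equidistributing meshes. The remeshing algorithm of de Boor (1974) also moves all points at once, and converges when the monitor function is smooth and the points are numerous (Pryce, 1989; Xu *et al.*, 2011). Local and non-local relaxations toward equidistribution appear in Huang *et al.* (1994), and Lloyd's algorithm has been accelerated by multilevel methods (Du and Emelianenko, 2006). These methods evaluate the density, whereas a template is fixed before anything is known about it. It is also known that a symmetric nearest-neighbor chain on a path cannot relax faster than in time of order $N^2$ (Boyd *et al.*, 2006). That bound does not apply to templates with long connections, such as that of $FBAR_r$.

In this article, we show that the $N^2$ barrier returns for all normalized, order-preserving templates once stability is required for every density (Theorem 1). We then determine when $FBAR_r$ is safe, in terms of the number of intervals (Theorem 2) and of the roughness of the density (Theorem 3). Stability always refers to the linearized average rule. For $r\ge1$, polynomial densities and standard decreasing learning rates, instability implies that the on-line rule almost surely fails to converge (Proposition 2).

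## 2 Equidistortion Quantization

Fix $r>0$. A *source* is a continuous, strictly positive *p.d.f.* $p$ on $[0,1]$. Boundary points $0=x_0<x_1<\dots<x_N=1$ define intervals $R_k=[x_{k-1},x_k)$ of lengths $\delta_k$. Put

$$\bar p_k=\int_0^1p(x_{k-1}+t\delta_k)\,dt,\qquad w_k=\delta_k^r\,p(R_k)=\delta_k^{r+1}\bar p_k .$$

The *equidistortion point* $x^*$ is the boundary point vector at which all $w_k$ have a common value $w_*$. It exists by Brouwer's theorem, applied on the closed simplex to the map that sends $(\delta_k)$ to the normalization of $(\bar p_k^{\,-1/(r+1)})$. It is unique (Martinez and Van Hulle, 1995, Lemma 2), and therefore depends continuously on $p$ in the uniform norm. Its interval lengths lie between constant multiples of $1/N$, with constants that depend only on $\max p/\min p$.

**Average learning rule**

A *template* is an $(N-1)\times N$ matrix $T$. When the input falls in $R_k$, its rule performs the update

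$$\Delta x_j=\eta\,\delta_k^r\,T_{jk},\qquad j=1,\dots,N-1. \tag{1}$$

For $BAR_r$, $T_{jj}=-1$, $T_{j,j+1}=1$, and the other entries vanish. For $FBAR_r$, $T_{jk}=-1/j$ if $k\le j$, and $T_{jk}=1/(N-j)$ if $k>j$.

The average of eq. (1) is $dx/dt=Tw(x)$. Its Jacobian at $x^*$ is $J=TB$, where

$$(Bu)_k=a_ku_k-b_{k-1}u_{k-1},\qquad u_0=u_N=0,$$

$$a_j=w_*\Big(\frac r{\delta_j}+\frac{p(x_j)}{p(R_j)}\Big),\qquad b_j=w_*\Big(\frac r{\delta_{j+1}}+\frac{p(x_j)}{p(R_{j+1})}\Big). \tag{2}$$

We call the rule *stable* if all eigenvalues of $J$ have negative real part, and *unstable* if one has positive real part. Its *decay rate* is $\rho=-\max\operatorname{Re}\lambda$, taken over these eigenvalues. For fixed $N$, instability persists under uniformly small changes of the source.

Any positive numbers $a_j,b_j$ can be written as

$$a_j=\frac1{d_jP_j},\qquad b_j=\frac1{d_jP_{j+1}}, \tag{3}$$

with $d_j>0$ and $P$ a positive probability vector on $\{1,\dots,N\}$. Indeed, it suffices to take $P_{j+1}/P_j=a_j/b_j$.

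**Proposition 1:** Suppose that $TB$ has an eigenvalue with positive real part for some positive $a_j,b_j$. Then the rule is unstable for some polynomial source.

*Proof:* Write these numbers as in eq. (3), and choose $\delta_k$ proportional to $P_k^{-1/r}$. For each $L>0$ there is a source with $p(R_k)=P_k$ and $p(x_j)=L/d_j$, obtained by placing narrow peaks at the boundary points. The chosen partition is its equidistortion point, and $w_*$ does not depend on $L$. As $L\to\infty$, the coefficients (2) divided by $w_*L$ tend to those of eq. (3). The rule is therefore unstable for large $L$. Now approximate the source uniformly by a polynomial. QED.

## 3 Generalized Connection Templates

Put $T_{0k}=T_{Nk}=0$ and $G_{ik}=T_{ik}-T_{i-1,k}$. An input in $R_k$ changes $\delta_i$ by $\eta\,\delta_k^rG_{ik}$. We call $T$ *admissible* if:

1. $G_{ik}\ge0$ for $i\ne k$;
2. $Tw=0$ if and only if $w$ is a constant vector;
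3. $|G_{kk}|\le2$ for all $k$.

The first condition is needed to preserve order. Without it, an input in $R_k$ would reverse the ends of a short enough $R_i$, however small $\eta$ is. The second says that the rule rests exactly at equidistortion. The third fixes the scale of $\eta$. Both $BAR_r$ and $FBAR_r$ are admissible. We assume neither symmetry nor locality.

**Proposition 2:** Let $r\ge1$, and let an admissible rule be unstable for a polynomial source. Run eq. (1) from ordered boundary points, with independent inputs and learning rates $\eta_t=\eta t^{-\gamma}$, where $0<\eta<1/2$ and $1/2<\gamma\le1$. Then, with probability one, the boundary point vector has no limit.

*Proof:* The active interval keeps a length of at least $(1-2\eta)\delta_k$ and the others do not shrink, so order is preserved. Write the update as $\eta_t(Tw(x)+\xi_t)$, with $\xi_t$ bounded martingale differences. The series $\sum\eta_t\xi_t$ converges almost surely, and $\sum\eta_t=\infty$. Hence any limit satisfies $Tw=0$ and equals $x^*$.

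Theorem 1 of Pemantle (1990) states that, with these learning rates, convergence to a linearly unstable zero of a smooth mean field has probability zero, provided that near this zero the noise is bounded and $E[\langle\xi_t,e\rangle^+\mid\text{past}]$ has a positive lower bound, uniformly over unit vectors $e$. At $x^*$ the vectors $\delta_k^rTe_k$ have positive probabilities and mean zero, and they span $\mathbb R^{N-1}$ by condition 2. The lower bound follows by continuity. QED.

**Speed versus stability**

We measure speed on the uniform source, for which $a_j=b_j=(r+1)N^{-r}$. This factor is the same for all templates, so we absorb it in the time unit. Let $J_0$ be the Jacobian with $a_j=b_j=1$. The *relaxation time* is the accumulated error of the most distant boundary point,

$$\tau(T)=\sup_{\|u\|_\infty\le1}\int_0^\infty\|e^{tJ_0}u\|_\infty\,dt .$$

For $FBAR_r$, $J_0$ is diagonal with entries $-c_j$, where

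$$c_j=\frac N{j(N-j)},$$

so $\tau\le N/4$. For $BAR_r$, $J_0$ generates a random walk killed at $0$ and $N$, with mean lifetime at most $N^2/8$. The error is thus halved within time $N^2/4$, and $\tau\le N^2/2$. Moreover, $BAR_r$ is stable for every source (see the remark after Lemma 2). No admissible rule with this property is substantially faster.

**Theorem 1:** There is an absolute constant $c>0$ with the following property. Let $N\ge20$, and let $T$ be admissible with $\tau(T)<cN^2$. Then, for every $r>0$, the rule is unstable for some polynomial source.

The proof is given in Appendix 1. It shows that in a fast template, the static response to a push on one boundary point is usually confined to a small fraction of the intervals. Three such responses can then be coupled into a growing oscillation. Testing a principal submatrix through diagonal scalings is a standard device in the theory of D-stability (Arrow and McManus, 1958; Cain, 1976).

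## 4 Stability Thresholds for the Fast Rule

Theorem 1 shows that $FBAR_r$ fails for some source once $N$ is large. In fact five intervals are enough.

**Theorem 2:** Let $r>0$. If $N\le4$, then $FBAR_r$ is stable for every source. If $N\ge5$, it is unstable for some polynomial source.

The sources used in Theorems 1 and 2 are sharply peaked and depend on $N$. In high resolution quantization it is more natural to fix the source and let $N$ grow. The deciding quantity is then the quadratic variation in the sense of Wiener (1924). For continuous $f$, let

$$[f]=\sup\sum_i\big(f(s_i)-f(s_{i-1})\big)^2,$$

where the supremum is over all finite partitions of $[0,1]$. The *fine* quadratic variation $[f]_0\le[f]$ is the limit, as $h\to0$, of the same supremum over partitions of mesh at most $h$. Put

$$\Lambda_r=\frac{4\pi(r+1)^2}{r}.$$

**Theorem 3:** Let $r>0$.

(a) If a source satisfies $[\log p]<16\pi$, then $FBAR_r$ is stable for every $N$, and
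$$\rho\ge4(r+1)(\min p)\Big(1-\frac{[\log p]}{16\pi}\Big)N^{-r-1}.$$

(b) If a source satisfies $[\log p]_0<\Lambda_r$, then $FBAR_r$ is stable for all large $N$. Its decay rate is then at least $c'N$ times that of $BAR_r$, where $c'>0$ depends only on $p$ and $r$.

(c) For every $\Lambda>\Lambda_r$ there is a source with $[\log p]<\Lambda$ for which $FBAR_r$ is unstable for infinitely many $N$. There is also a source, Hölder continuous of order $1/2$, for which it is unstable for infinitely many $N$. Both can be taken arbitrarily close to the uniform source in the uniform norm.

Both theorems are proven in Appendix 2. The constant in (b) is sharp for every $r$. It equals $16\pi$ for mean absolute error and $18\pi$ for mean squared error. Hence the constant in (a) is also sharp when $r=1$.

We have $[\log p]_0=0$ for every source that has bounded variation or is Hölder continuous of order above $1/2$. This includes the Gaussian and exponential densities of Martinez and Van Hulle (1995), restricted to their quantization ranges. For these densities and large $N$, part (b) establishes near equilibrium the factor $N$ that they observed.

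## 5 Conclusion

Among admissible templates, stability for every source costs a relaxation time of order $N^2$, which $BAR_r$ attains. The speed of $FBAR_r$ therefore rests on an assumption about the source. At high resolution, it suffices that the fine quadratic variation of $\log p$ be below $4\pi(r+1)^2/r$, and no larger bound suffices. Our positive results are local. We have not determined whether $FBAR_r$ converges from every starting configuration under the same assumption, and Theorem 1 does not cover rules with memory or with state-dependent templates.

## Appendix 1

Let $T$ be admissible. We first describe the inverse of the Jacobian, then exhibit an obstruction that involves four intervals, and finally show that a fast template must contain it.

By condition 2, the equation $TW=e_j$ has a solution $W^j\in\mathbb R^N$, unique up to an additive constant. We normalize it by $W^j_j=0$.

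**Lemma 1:** $W^j=h_jV^j$, where $h_j\ge1/2$, $0\le V^j_k\le1$ for all $k$, $V^j_j=0$ and $V^j_{j+1}=1$.

*Proof:* All row and column sums of $G$ vanish. Suppose that a non-empty set $S$ satisfies $G_{ik}=0$ for $i\in S$, $k\notin S$. The row sums give $\sum_{i,k\in S}G_{ik}=0$. The column sums and condition 1 then give $G_{ik}=0$ for $i\notin S$, $k\in S$. Hence $G\mathbf 1_S=0$, so $T\mathbf 1_S=0$, and $S$ contains all indices.

Now $GW^j=e_j-e_{j+1}$, and $(GW^j)_i=\sum_kG_{ik}(W^j_k-W^j_i)$. If the set where $W^j$ is maximal did not contain $j+1$, it would have the property just considered, which is impossible. So the maximum $h_j$ is attained at $j+1$. In the same way, the minimum is attained at $j$. Finally, $1=(GW^j)_j\le|G_{jj}|h_j\le2h_j$. QED.

We regard vectors in $\mathbb R^N$ as functions of an index $k$ drawn from a probability vector $P$, and define

$$\Gamma(P)_{ij}=\operatorname{Cov}_P(\mathbf 1_{\{k>i\}},W^j),\qquad D=\operatorname{diag}(d_j).$$

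**Lemma 2:** With the coefficients of eq. (3), $J$ is invertible and $-J^{-1}=D\,\Gamma(P)$.

*Proof:* Put $w=W^j-E_PW^j$ and $u_i=d_i\sum_{k\le i}P_kw_k=-d_i\Gamma(P)_{ij}$. Then $Bu=w$, where the last component uses $E_Pw=0$. Hence $Ju=e_j$. QED.

For $BAR_r$ we have $W^j=\mathbf 1_{\{k>j\}}$. Then $\Gamma(P)$ is a positive definite covariance matrix, so all eigenvalues of $J$ are real and negative.

In the rest of this appendix we assume that *no polynomial source makes the rule unstable*. By Proposition 1 and Lemma 2,

$$D\,\Gamma(P)\ \text{has no eigenvalue with negative real part.} \tag{4}$$

By continuity, this remains true when some of the $d_j$ and $P_k$ vanish.

**Lemma 3:** There are numbers $\theta_j\in[0,1]$ with $V^j_k\le\theta_j\le V^j_l$ whenever $k\le j<l$. Furthermore, for an absolute constant $\varepsilon\in(0,1/2)$, there are no indices $j_1<j_2<j_3<j_4$ such that

$$\theta_{j_l}\ge\tfrac12\quad\text{and}\quad|V^{j_l}_{j_i}-\theta_{j_l}|\le\varepsilon\qquad\text{for all } i\ne l. \tag{5}$$

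*Proof:* Let $P$ give mass $1/2$ to each of $k$ and $l$, and let $d_j=1$ be the only non-zero entry of $D$. Then $h_j(V^j_l-V^j_k)/4$ is an eigenvalue of $D\Gamma(P)$. The first claim follows from (4).

Suppose that (5) holds. Put $s=1/30$, and let $P$ give the masses $1-3s,\,s,\,s,\,s$ to $j_1,\dots,j_4$. The function $U^l=1-V^{j_l}/\theta_{j_l}$ equals $1$ at $j_l$, and has modulus at most $2\varepsilon$ at the other three points. Also,

$$\Gamma(P)_{j_ij_l}=h_{j_l}\theta_{j_l}\operatorname{Cov}_P(\mathbf 1_{\{k\le j_i\}},U^l).$$

Take $d_{j_l}=1/(h_{j_l}\theta_{j_l}P_{j_l})$ for $l=1,2,3$, and all other $d_j=0$. The non-zero eigenvalues of $D\Gamma(P)$ are those of the $3\times3$ matrix with entries $\Gamma(P)_{j_ij_l}d_{j_l}$. This matrix equals $M+O(\varepsilon)$, with an absolute implied constant, where

$$M=\begin{pmatrix}3s&3s-1&3s-1\\2s&2s&2s-1\\s&s&s\end{pmatrix},\qquad\det(\lambda I+M)=\lambda^3+6s\lambda^2+4s\lambda+s .$$

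Since $24s^2<s$, the Routh-Hurwitz criterion gives two roots with positive real part. So $M$ has an eigenvalue with negative real part. For small enough $\varepsilon$, this contradicts (4). QED.

**Proof of Theorem 1:** Put $\gamma=\varepsilon/100$ and

$$m_j=\frac1N\sum_k|V^j_k-\theta_j|.$$

Call $j$ *central* if $N/4\le j\le3N/4$. We claim that fewer than $N/4$ central indices have $m_j<\gamma$.

Suppose otherwise. Reflecting $[0,1]$ preserves our hypotheses, and replaces $V$ by $1-V$ and $\theta$ by $1-\theta$, with the indices reversed. We may therefore assume that a set $S$ of at least $N/8$ indices has $m_j<\gamma$ and $\theta_j\ge1/2$. For each $j\in S$, fewer than $N/100$ indices $k$ satisfy $|V^j_k-\theta_j|>\varepsilon$.

Draw four members of $S$ independently and uniformly. The probability that one of the twelve ordered pairs violates (5) is at most $12\cdot8/100<1$. So some draw satisfies (5). Its members are distinct, because $|V^j_j-\theta_j|\ge1/2>\varepsilon$. This contradicts Lemma 3 and proves the claim.

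As $N\ge20$, at least $N/4-1\ge N/5$ central indices have $m_j\ge\gamma$. Let $A=-J_0^{-1}$. By Lemma 2, with $P$ uniform and $d_j=N$, the entry $A_{ij}$ is the sum over $k\le i$ of $E_PW^j-W^j_k$. Hence $|A_{i+1,j}-A_{ij}|\le h_j$. For each of these central indices, the first part of Lemma 3 gives

$$A_{jj}=\frac{h_j}N\sum_{k\le j<l}(V^j_l-V^j_k)\ge h_j\min(j,N-j)\,m_j\ge\frac{h_j\gamma N}4 .$$

Thus $A_{ij}\ge\gamma N/16$ whenever $|i-j|\le\gamma N/8$, and there are at least $\gamma N/8$ such $i$. It follows that $\sum_{i,j}|A_{ij}|\ge\gamma^2N^3/640$. Some row of $A$ therefore has absolute sum at least $\gamma^2N^2/640$.

If $\tau(T)$ is finite, then $Au=\int_0^\infty e^{tJ_0}u\,dt$ for every $u$. Hence $\tau(T)\ge\|A\|_\infty\ge\gamma^2N^2/640$, and the theorem holds with $c=\gamma^2/640$. QED.

## Appendix 2

From now on, $T$ is the template of $FBAR_r$. Put $\alpha_j=c_ja_j$, $\beta_j=c_jb_j$ and $m=\min_j\min(\alpha_j,\beta_j)$. For $\operatorname{Re}\lambda>-m$, define

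$$z_j=\frac{\lambda+\alpha_j}{\lambda+\beta_j},\qquad t_k=\prod_{j<k}z_j,\qquad F(\lambda)=\sum_{k=1}^Nt_k .$$

**Lemma 4:** In the half-plane $\operatorname{Re}\lambda>-m$, the eigenvalues of $J$ are exactly the zeros of $F$.

*Proof:* We have $(Tw)_j=-c_j\sum_{k\le j}(w_k-\bar w)$, with $\bar w$ the mean of the $w_k$. Write $u_j=c_jv_j$ and $v_0=v_N=0$. Taking differences in $j$ shows that $Ju=\lambda u$ holds if and only if, for some $\mu$,

$$(\lambda+\alpha_k)v_k-(\lambda+\beta_{k-1})v_{k-1}=\mu,\qquad k=1,\dots,N .$$

Here $\mu$ is necessarily the mean of $Bu$, as one sees by summing over $k$. Multiply the $k$-th equation by $t_k$ and take partial sums. The system becomes

$$t_j(\lambda+\alpha_j)v_j=\mu(t_1+\dots+t_j)\quad(j<N),\qquad \mu F(\lambda)=0 .$$

It has a solution with $v\ne0$ exactly when $F(\lambda)=0$. QED.

Since $F>0$ on $[0,\infty)$, every instability of $FBAR_r$ is oscillatory.

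**Proof of Theorem 2:** It is enough to consider $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$. Then $|\arg z_j|<\pi/2$. Moreover, $\arg z_j>0$ if $|z_j|<1$, and $\arg z_j<0$ if $|z_j|>1$.

For $N=2$ and $N=3$, the number $F/z_1$ has positive real part. For $N=4$ there are three cases.

- If all $|z_j|\le1$, then $F/z_1=z_1^{-1}+z_2+(1+z_2z_3)$ has positive real part.
- If all $|z_j|\ge1$, then $F/(z_1z_2)=z_2^{-1}+z_3+(1+(z_1z_2)^{-1})$ has positive real part.
- Otherwise, the arguments of the $z_j$ take both signs. The arguments of $t_1,\dots,t_4$ then span less than $\pi$, so these terms lie in an open half-plane.

In all cases $F(\lambda)\ne0$.

For $N\ge5$, take $\alpha_1=\alpha_2=\alpha_3=\epsilon$, $\alpha_4=\epsilon^{-4}$, $\beta_1=\dots=\beta_4=\epsilon^{-1}$, and $\alpha_j=\beta_j=1$ for $j\ge5$. As $\epsilon\to0$,

$$F(\lambda)\to1+(N-4)\lambda^3,$$

locally uniformly in $\operatorname{Re}\lambda>0$. The limit has zeros with argument $\pm\pi/3$. By Hurwitz's theorem, $F$ has a zero with positive real part for small $\epsilon$. Proposition 1 supplies the source. QED.

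**Lemma 5:** If $\Sigma=\sum_j|\log(a_j/b_j)|<2\pi$, then $\rho\ge(1-\Sigma/2\pi)\,m$.

*Proof:* Let $0\le\zeta<1-\Sigma/2\pi$ and $\operatorname{Re}\lambda\ge-\zeta m$. For $s\ge m$ we have $\operatorname{Re}(\lambda+s)\ge(1-\zeta)s$, so

$$\Big|\frac{d\arg(\lambda+s)}{d\log s}\Big|=\frac{s\,|\operatorname{Im}\lambda|}{|\lambda+s|^2}\le\frac1{2(1-\zeta)} .$$

Hence $\sum_j|\arg z_j|\le\Sigma/(2-2\zeta)<\pi$. All the $t_k$ lie in an open half-plane, and $F(\lambda)\neq0$. QED.

We next express the coefficients through increments of $\log p$. Put

$$y_j^-=\log\frac{p(x_j)}{\bar p_j},\qquad y_j^+=\log\frac{p(x_j)}{\bar p_{j+1}},\qquad\psi(y)=\log\frac{re^{-y/(r+1)}+e^{ry/(r+1)}}{r+1}.$$

Substituting $\delta_k=(w_*/\bar p_k)^{1/(r+1)}$ in eq. (2) gives

$$a_j=g_je^{\psi(y_j^-)},\qquad b_j=g_je^{\psi(y_j^+)},\qquad g_j=(r+1)\,w_*^{r/(r+1)}p(x_j)^{1/(r+1)}. \tag{6}$$

The function $\psi$ is the cumulant generating function of a centered Bernoulli variable with parameter $1/(r+1)$. By Jensen's inequality, the lemma of Hoeffding (1963) and Taylor expansion,

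$$0\le\psi(y)\le\frac{y^2}8,\qquad\psi(y)=\kappa y^2+O(|y|^3),\qquad\kappa=\frac r{2(r+1)^2}=\frac{2\pi}{\Lambda_r}. \tag{7}$$

**Proof of Theorem 3 (a), (b):** Choose $\xi_k\in[x_{k-1},x_k]$ with $p(\xi_k)=\bar p_k$. Up to sign, the $y_j^\pm$ are the increments of $\log p$ along the points $\xi_1\le x_1\le\xi_2\le\dots\le\xi_N$, whose spacings are $O(1/N)$. By eqs. (6) and (7),

$$\Sigma\le\frac{[\log p]}8,\qquad\limsup_{N\to\infty}\Sigma\le\kappa\,[\log p]_0 .$$

Some interval has length at least $1/N$, so $w_*\ge(\min p)N^{-r-1}$. Since $c_j\ge4/N$ and $\psi\ge0$, we obtain $m\ge4(r+1)(\min p)N^{-r-1}$. Lemma 5 now proves (a). Under the hypothesis of (b), it shows that $\rho$ is at least a positive multiple of $N^{-r-1}$ for all large $N$.

It remains to bound the decay rate of $BAR_r$. Since $\Sigma<2\pi$, all ratios $P_k/P_l$ in eq. (3) are at most $e^{2\pi}$. By eq. (2), $a_j=O(N^{-r})$, so every $d_j$ is at least a positive multiple of $N^{r+1}$. For $BAR_r$,

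$$\Gamma(P)_{ij}=P(k\le\min(i,j))\;P(k>\max(i,j)).$$

These entries are positive, and they are bounded below by a constant when $i$ and $j$ are central. The Perron root of $D\Gamma(P)$ is thus at least a positive multiple of $N^{r+2}$. By Lemma 2, the decay rate of $BAR_r$ is $O(N^{-r-2})$. QED.

For part (c), we add to $\log p$ a sequence of ever finer ripples, each of which destabilizes one value of $N$. We work with unnormalized densities $e^f$, since normalization only multiplies $J$ by a positive constant.

Fix $\Lambda'\in(\Lambda_r,\Lambda)$ and $\omega\in(0,1)$ such that $K=\kappa(1-\omega)\Lambda'>2\pi$. For continuous $f$ and a finite positive measure $\nu$ on $[0,1]$, define

$$S_f(x)=\frac{\int_0^xe^{f/(r+1)}}{\int_0^1e^{f/(r+1)}},\qquad H_f=S_f(1-S_f)\,e^{-f/(r+1)},$$

$$\Phi_{f,\nu}(\lambda)=\int_0^1\exp\Big(-\kappa(1-\omega)\int_{[0,x]}\frac{\nu(dy)}{1+\lambda H_f(y)}\Big)\,dS_f(x).$$

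In $\operatorname{Re}\lambda>0$ this function is analytic, bounded by $1$, and positive on the real axis. Let $\nu_*$ be a point mass of size $\Lambda'$ at $s_0=1/(1+e^\pi)$. We use the bounded Lipschitz distance between measures, which metrizes weak convergence and bounds the difference of the total masses.

**Lemma 6:** For all small enough $\epsilon_0>0$, the function $\Phi_{f,\nu}$ has a zero with positive real part whenever $\|f\|_\infty<\epsilon_0$ and $\nu$ is at distance less than $\epsilon_0$ from $\nu_*$.

*Proof:* We have

$$\Phi_{0,\nu_*}(\lambda)=s_0+(1-s_0)\exp\Big(-\frac K{1+\lambda s_0(1-s_0)}\Big).$$

This vanishes when $1+\lambda s_0(1-s_0)=K(1-i)/2\pi$, and then $\operatorname{Re}\lambda>0$ because $K>2\pi$. If $f\to0$ uniformly and $\nu\to\nu_*$ weakly, the inner integral converges for every $x\ne s_0$. So $\Phi_{f,\nu}\to\Phi_{0,\nu_*}$ pointwise, and by boundedness locally uniformly. Apply Hurwitz's theorem. QED.

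Fix such an $\epsilon_0<\min(1,\Lambda-\Lambda')$. Call $(f,\nu)$ *good* if it satisfies the hypotheses of Lemma 6, $f$ is Lipschitz, and $\nu$ has a positive continuous density. Say that $\nu$ *controls* $f$ if $(f(y)-f(x))^2\le\nu[x,y]$ for all $x<y$. In that case $[f]\le\nu[0,1]$.

**Lemma 7:** Let $(f,\nu)$ be good. For all large $N$ there is a Lipschitz function $q=q_N$ with the following properties.

(i) $\|q\|_\infty\le CN^{-1/2}$ and $\|q'\|_\infty\le CN^{1/2}$, where $C$ depends only on $r$, $\omega$ and $\nu$.

(ii) $FBAR_r$ with $N$ intervals is unstable for $e^{f+q}$.

(iii) If $\nu$ controls $f$, then $f+q$ is controlled by a measure with a positive continuous density, which can be taken arbitrarily close to $\nu$ when $N$ is large enough.

*Proof:* Let $X=S_f^{-1}$ and $\phi(s)=\frac d{ds}\nu[0,X(s)]$. This function is positive and continuous. Since $\|f\|_\infty<1$, it has an upper bound that depends only on $\nu$. Put

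$$A_k=\frac{(-1)^k}2\sqrt{\frac{\phi(k/N)}N},\qquad\ell_k(t)=A_{k-1}+(A_k-A_{k-1})\min(t/\omega,1).$$

Then $(A_k-A_{k-1})^2=(\phi(k/N)+o(1))/N$. Here and below, error terms are uniform in the index.

Apply the fixed point argument of Section 2 with

$$\bar p_k=\int_0^1\exp\big(f(x_{k-1}+t\delta_k)+\ell_k(t)\big)\,dt .$$

It yields a partition on which $\delta_k^{r+1}\bar p_k$ is constant. Define $q(x_{k-1}+t\delta_k)=\ell_k(t)$ for $0\le t\le1$. Then $q$ is continuous, and the partition is the equidistortion point of $e^{f+q}$. For large $N$ we have $\|f+q\|_\infty\le2$, so every $\delta_k$ is at least a fixed multiple of $1/N$. This gives (i). Furthermore, $\delta_kS_f'(x_k)$ is independent of $k$ up to a factor $1+o(1)$. Hence $x_k=X(k/N)+o(1)$.

*Instability.* The mean of $\ell_k$ is $A_k-\frac\omega2(A_k-A_{k-1})$, and $f$ is Lipschitz. Therefore

$$y_j^-=\frac\omega2(A_j-A_{j-1})+O(1/N),\qquad y_j^+=-\Big(1-\frac\omega2\Big)(A_{j+1}-A_j)+O(1/N).$$

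By eqs. (6) and (7),

$$\frac{a_j}{b_j}-1=-\frac{\kappa(1-\omega)\,\phi(j/N)+o(1)}N .$$

Put $\sigma=(r+1)w_*^{r/(r+1)}/N$. By eq. (6), $\sigma/\beta_j=H_f(X(j/N))+o(1)$. At the point $\sigma\lambda$ we have

$$z_j=1+\frac{a_j/b_j-1}{1+\lambda\sigma/\beta_j},$$

and the denominator has modulus at least $1$ when $\operatorname{Re}\lambda>0$. Thus $\log t_k$ is a Riemann sum up to $o(1)$. Summing over $k$ and substituting $x=X(s)$ gives

$$F(\sigma\lambda)/N\to\Phi_{f,\nu}(\lambda),$$

locally uniformly in $\operatorname{Re}\lambda>0$. Lemma 6, Hurwitz's theorem and Lemma 4 prove (ii).

*Control.* Let $\hat\nu$ have density $|A_k-A_{k-1}|\,|q'|$ on $R_k$. Then $\hat\nu(R_k)=(A_k-A_{k-1})^2$, so the distribution function of $\hat\nu$ tends uniformly to that of $\nu$.

Given $\epsilon\in(0,1)$, choose $h>0$ with two properties. First, $(1+1/\epsilon)\operatorname{Lip}(f)^2h\le\epsilon$. Second, for large $N$, the numbers $|A_k|$ at the ends of all the $R_k$ that meet any one interval of length $h$ agree within a factor $1+\epsilon$.

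Let $0<y-x\le h$, and write $\Delta$ for the increment from $x$ to $y$. Over the ends just mentioned, $|\Delta q|\le2\max|A_k|$. Since the $A_k$ alternate in sign, we also have $\hat\nu[x,y]\ge2\min|A_k|\cdot|\Delta q|$. So $(\Delta q)^2\le(1+\epsilon)\hat\nu[x,y]$, and

$$(\Delta f+\Delta q)^2\le(1+\epsilon)(\Delta q)^2+(1+1/\epsilon)(\Delta f)^2\le(1+\epsilon)^2\hat\nu[x,y]+\epsilon(y-x).$$

If $y-x>h$, the left-hand side is at most $\nu[x,y]+o(1)$. For large $N$ this is at most $\hat\nu[x,y]+\epsilon h$, so the same final bound holds.

Hence $(1+\epsilon)^2\hat\nu+\epsilon\,dx$ controls $f+q$. Its density is a positive step function, which we majorize by a continuous one, adding mass at most $\epsilon$. The resulting measure is within $O(\epsilon)+o(1)$ of $\nu$. This proves (iii). QED.

**Proof of Theorem 3 (c):** Start from a good pair $(f_0,\nu_0)$ with $f_0=0$, so that $\nu_0$ controls $f_0$. Given a good pair $(f_i,\nu_i)$ in which $\nu_i$ controls $f_i$, apply Lemma 7 with a large $N_i\ge4N_{i-1}$. Put $f_{i+1}=f_i+q_{N_i}$, and let $\nu_{i+1}$ be the measure given by (iii). For $N_i$ large enough, the new pair is again good.

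Instability with $N_i$ intervals holds throughout a closed uniform ball of positive radius around $f_{i+1}$. By (i), we can choose the later $N$'s so large that the $f_i$ converge uniformly to a function $f$ lying in all these balls. Then $FBAR_r$ is unstable for $e^f$ at every $N_i$. Moreover,

$$\|f\|_\infty\le\epsilon_0,\qquad[f]\le\liminf_i\,[f_i]\le\Lambda'+\epsilon_0<\Lambda .$$

As $\epsilon_0$ can be arbitrarily small, normalizing $e^f$ gives the first source.

For the second source, repeat the construction with $\nu_i=\nu_0$ for all $i$, without requiring control. The constant in (i) is then the same at every step. Since $N_i\ge4N_{i-1}$,

$$|f(y)-f(x)|\le C\sum_i\min\big(2N_i^{-1/2},\,N_i^{1/2}|y-x|\big)\le C'|y-x|^{1/2}.$$

Hence $e^f$ is Hölder continuous of order $1/2$. QED.

## Nomenclature

$a_j,b_j$ : sensitivities of $w_j$ and $-w_{j+1}$ to $x_j$, eq. (2)

$c_j$ : $N/(j(N-j))$

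$\delta_k$ : length of $R_k$

$F$ : function whose zeros give the eigenvalues of $FBAR_r$, Lemma 4

$[f],\,[f]_0$ : total and fine quadratic variation

$G$ : action of the template on the interval lengths

$J,\,J_0$ : Jacobian at equidistortion, and its rescaled value for the uniform source

$\Lambda_r$ : critical quadratic variation, $4\pi(r+1)^2/r$

$\rho$ : decay rate

$T$ : connection template, eq. (1)

$\tau(T)$ : relaxation time on the uniform source

$w_k,\,w_*$ : $\delta_k^r\,p(R_k)$, and its common value at equidistortion
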